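# When the $K$-compensated de Casteljau algorithm becomes exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-compensated de Casteljau algorithm evaluates a polynomial in Bernstein form by handing the round-off of each level to the level below. Its known error bound grows with the condition number, which is unbounded on floating point inputs. This paper shows that the round-off eventually runs out. We work in binary round-to-nearest arithmetic without underflow or overflow. If the precision is at least a constant multiple of $\log(n+1)$ bits, then $O(n^3)$ levels hold the exact value of every polynomial of degree $n$, and the result is faithfully rounded. If the precision is large in terms of $n$ and the inputs are slightly shorter than the precision, the worst-case number of levels is exactly $n+1$ for fixed point data, $(n+1)^2$ for a fixed point parameter, and $(n+1)(n+2)(2n+3)/6$ in general. In the worst case, no representation of the value as a sum of floating point numbers is shorter. At large precision these counts hold up to lower order terms for full length inputs, and for $n\ge2$ more than $n\lfloor n/2\rfloor$ levels are needed merely to guarantee the sign.

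## 1. Introduction

The curves of computer aided geometric design are stored by their Bernstein coefficients and evaluated with the de Casteljau algorithm. The relative error of this evaluation is at most $\operatorname{cond}(p,s)\times O(\mathbf u)$, where $\mathbf u$ is the unit round-off (Mainar and Peña, 1999). Near a root, that may leave no correct digits.

Compensated algorithms recover the lost digits with error-free transformations (Ogita et al., 2005). Jiang et al. (2010) compensated the de Casteljau algorithm once. Graillat et al. (2009) and Cameron and Graillat (2024) gave $K$-fold versions of Horner's method. Hermes (2019) introduced `CompDeCasteljauK`, which keeps $K$ numbers at each node of the de Casteljau triangle and filters the round-off down through them. He proved that

$$\frac{|p(s)-\mathtt{CompDeCasteljauK}(p,s,K)|}{|p(s)|}\le \mathbf u+O(\mathbf u^2)+\operatorname{cond}(p,s)\times O(\mathbf u^K).\tag{1.1}$$

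These analyses all involve the condition number, as does the criterion for faithful rounding of Langlois and Louvet (2006). They suggest that any fixed $K$ must fail on some input, since this is what happens with any fixed precision. For example, the coefficients $(2,-1,\varepsilon)$ give $p(1/2)=\varepsilon/4$, but the de Casteljau algorithm with $T$ bits returns $0$ whenever $0<\varepsilon<2^{-T-1}$.

The filter behaves differently. On this example two levels return $\varepsilon/4$, however small $\varepsilon$ is. So we ask whether the filter always runs out of round-off, and how many levels this takes. We call that number the *depth*.

Let $t$ be the precision and assume no underflow or overflow. We consider three classes of inputs of degree $n\ge1$, with $0<s<1$ and $b\ne0$, whose numbers have at most $\mu\le t$ significant bits.

| Class | Inputs | $W$ | $I$ |
|---|---|---|---|
| $\mathcal C_1(\mu)$ | $s\in2^{-\mu}\mathbf Z$; integers $\lvert b_j\rvert<2^\mu$ | $n+1$ | $1$ |
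| $\mathcal C_2(\mu)$ | $s\in2^{-\mu}\mathbf Z$; $b_j$ with any exponents | $(n+1)^2$ | $n+1$ |
| $\mathcal C_3(\mu)$ | $s$ and $b_j$ with any exponents | $\frac{(n+1)(n+2)(2n+3)}6$ | $\frac{(n+1)(n+2)}2$ |

**Table 1.1.** The three classes and their constants. The class $\mathcal C_2(t)$ allows every floating point $s\in[1/2,1)$, and $\mathcal C_3(t)$ allows every input.

Our first result removes the condition number from (1.1). If $K\ge2W+(n+5)I+2$ and $6nK\le2^{t/2}$, then the $K$ computed numbers add up to $p(s)$ exactly, and

$$|p(s)-\mathtt{CompDeCasteljauK}(p,s,K)|\le\big(\mathbf u+O(K^2\mathbf u^2)\big)\,|p(s)|.\tag{1.2}$$

The second result is sharp. When $t_0(n)\le t-\mu\le t/(2n+2)$, for a suitable $t_0(n)$, the worst-case depth in each class is exactly $W$. This is also the number of floating point numbers needed, in the worst case, to write down $p(s)$ at all. For $\mu=t\ge t_0(n)$ the worst-case depth lies between $W$ and $W+I$.

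The third result concerns the sign alone. For $n\ge2$ and large $t$, no $K\le n\lfloor n/2\rfloor$ gives the correct sign throughout $\mathcal C_2(t)$, while $K=(n+1)(n+2)+2$ does.

Exact evaluation with floating point expansions is classical (Priest, 1991; Shewchuk, 1997; see also Demmel et al., 2005, Section 2.8). Those methods keep expansions short by merging and compressing them, and such renormalization is still being studied (Yang, 2026). `CompDeCasteljauK` never sorts, compares or renormalizes. The point of our second result is that it reaches the optimal worst-case length anyway.

In $\mathcal C_1$, termination could be deduced from the analysis behind (1.1) and integrality. In the other two classes the condition number is unbounded, so we instead show that round-off cannot enter the gaps between the bits of the data. This is in the spirit of the gap theorems for lacunary polynomials of Cucker et al. (1999) and Lenstra (1999), though we use none of their results.

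Section 2 fixes notation and Section 3 restates the algorithm. Section 4 contains the upper and lower bounds. Section 5 works through three examples, and Section 6 lists what remains open.

## 2. Basic notation and results

### 2.1 Floating Point and Forward Error Analysis

Let $\mathbf F=\{m2^e: m,e\in\mathbf Z,\ |m|<2^t\}$ and $\mathbf u=2^{-t}$. The exponent is unbounded, which models the absence of underflow and overflow. The map $\operatorname{fl}$ rounds to nearest with a fixed rule for ties, and $\oplus,\otimes$ are the rounded operations. Thus

$$|x-\operatorname{fl}(x)|\le\mathbf u\min(|x|,|\operatorname{fl}(x)|).$$

As in Higham (2002), $\gamma_q=q\mathbf u/(1-q\mathbf u)\ge(1+\mathbf u)^q-1$. A *faithful rounding* of $x$ is $x$ itself if $x\in\mathbf F$, and otherwise either neighbor of $x$ in $\mathbf F$.

Suppose real terms $x_i$ are summed and each passes through at most $q$ roundings. Bounding each round-off by $\mathbf u$ times the quantity rounded gives the standard estimates

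$$|\text{computed sum}|\le(1+\mathbf u)^q\sum|x_i|,\qquad\sum|\text{round-offs}|\le\big((1+\mathbf u)^q-1\big)\sum|x_i|.\tag{2.1}$$

For a dyadic rational $x\ne0$, let $\lambda(x)$ be the largest power of two with $x/\lambda(x)\in\mathbf Z$. Then $\lambda(xy)=\lambda(x)\lambda(y)$ and $\lambda(x)\le|x|$. We say that $x$ has at most $\mu$ bits if $x=0$ or $|x|<2^\mu\lambda(x)$.

For a power of two $g$, let $\|x\|_g$ be the distance from $x$ to $g\mathbf Z$. For real $x,y$ and nonzero $a\in\mathbf F$,

$$\|x\|_g\le|x|,\qquad\|x+y\|_g\le\|x\|_g+\|y\|_g,\qquad\|ax\|_g\le|a|\,\|x\|_{g/\lambda(a)}.\tag{2.2}$$

The *width* of an interval $[\alpha,\beta]\subset(0,\infty)$ is $\log_2(\beta/\alpha)$.

### 2.2 Error-Free Transformation

**Theorem 2.1** (Knuth, 1969; Dekker, 1971; see Ogita et al., 2005, Theorem 3.4). For $a,b\in\mathbf F$, the algorithms `TwoSum` and `TwoProd` return the two floating point numbers $\operatorname{fl}(x)$ and $x-\operatorname{fl}(x)$, where $x=a+b$ and $x=ab$ respectively.

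### 2.3 Bernstein Form

We write

$$B_{j,n}(s)=\binom nj(1-s)^{n-j}s^j,\qquad p(s)=\sum_jb_jB_{j,n}(s),\qquad\widetilde p(s)=\sum_j|b_j|B_{j,n}(s),$$

and $\operatorname{cond}(p,s)=\widetilde p(s)/|p(s)|$. The de Casteljau triangle has nodes $(k,j)$ with $0\le j\le k\le n$. Row $n$ holds the coefficients and $(0,0)$ is the apex. One step of the algorithm rests on the identity

$$\sum_{j=0}^k\big[(1-s)v_j+sv_{j+1}\big]B_{j,k}(s)=\sum_{j=0}^{k+1}v_jB_{j,k+1}(s).\tag{2.3}$$

### 2.4 Equidistribution

The lower bounds use two classical inequalities.

**Theorem 2.2** (Weyl; see Vaughan, 1997, Lemma 2.4). Let $f$ be a real polynomial of degree $d\ge2$ whose leading coefficient is rational, with denominator $q$ in lowest terms. For every $\epsilon>0$,

$$\Big|\sum_{x=1}^Xe^{2\pi if(x)}\Big|\le C_{d,\epsilon}\,X^{1+\epsilon}\big(q^{-1}+X^{-1}+qX^{-d}\big)^{2^{1-d}}.$$

**Theorem 2.3** (Erdős and Turán; see Kuipers and Niederreiter, 1974, Chapter 2). Let $\xi_1,\dots,\xi_X$ be real and let $J\ge1$. The proportion of the $\xi_x$ that lie in a given arc modulo $1$ differs from the length of the arc by

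$$O\Big(\frac1J+\sum_{k=1}^J\frac1{kX}\Big|\sum_xe^{2\pi ik\xi_x}\Big|\Big),$$

with an absolute constant.

## 3. $K$-Compensated de Casteljau

This section restates Algorithm 4.2 of Hermes (2019). We write $c_{0,j}^{(k)}$ for his $\widehat b_j^{(k)}$ and $c_{F,j}^{(k)}$ for his $\widehat{\partial^Fb}{}_j^{(k)}$.

The helper `Accumulate` adds its arguments from left to right with `TwoSum`, after rounding each product with `TwoProd`. It returns the sum and the list of all its round-offs. See Appendix A for this helper and for `SumK`.

**Algorithm 3.1.** $\mathtt{CompDeCasteljauK}(b,s,K)$.

1. Compute $[\widehat r,\rho]=\mathtt{TwoSum}(1,-s)$. Set $c_{0,j}^{(n)}=b_j$, and $c_{F,j}^{(n)}=0$ for $F\ge1$.
2. For $k=n-1,\dots,0$ and $j=0,\dots,k$, write $x_F=c_{F,j}^{(k+1)}$ and $y_F=c_{F,j+1}^{(k+1)}$. Compute
$$[c_{0,j}^{(k)},e]=\mathtt{Accumulate}(\widehat r\cdot x_0,\ s\cdot y_0),$$
and then, for $F=1,\dots,K-1$,
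$$[c_{F,j}^{(k)},e]=\mathtt{Accumulate}(e_1,\dots,e_{5F-2},\ \rho\cdot x_{F-1},\ s\cdot y_F,\ \widehat r\cdot x_F).$$
3. Return $\mathtt{SumK}\big([c_{0,0}^{(0)},\dots,c_{K-1,0}^{(0)}],K\big)$.

The last list $e$ at each node is discarded. The original algorithm does not compute that list, which changes none of the $c_{F,j}^{(k)}$. Level $F$ is the same for every $K>F$, so we may regard all the levels as one infinite cascade.

For $F\ge1$, the local error at a node is

$$\ell_{F,j}^{(k)}=e_1+\dots+e_{5F-2}+\rho x_{F-1},$$

where $e$ is the list returned by level $F-1$. Let $\widetilde\ell_{F,j}^{(k)}$ be the sum of the absolute values of these $5F-1$ terms, and put $\ell_0=\widetilde\ell_0=0$. By Theorem 2.1, each node satisfies

$$(1-s)x_F+sy_F+\ell_F=c_F+\ell_{F+1}.$$

Summing over $F<K$ and applying (2.3) gives

$$p(s)=\sum_{F<K}c_{F,0}^{(0)}+\sum_{k<n}\sum_{j\le k}\ell_{K,j}^{(k)}B_{j,k}(s).\tag{3.1}$$

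We measure what enters level $F$ by

$$M_0=\widetilde p(s),\qquad M_F=\sum_{k<n}\sum_{j\le k}\widetilde\ell_{F,j}^{(k)}B_{j,k}(s)\quad(F\ge1).$$

The **depth** $D(b,s)$ is the least $F$ with $M_F=0$, or $\infty$ if there is none. Since $0<s<1$, the equality $M_F=0$ means that only zeros enter level $F$. That level and all later ones then vanish. So for $K\ge D$ nothing is discarded, and (3.1) becomes

$$p(s)=c_{0,0}^{(0)}+\dots+c_{D-1,0}^{(0)}.\tag{3.2}$$

## 4. Depth of the Cascade

### 4.1 Location of the round-off

In this subsection we fix $K$ and assume

$$1\le n\le K,\qquad32K^2\mathbf u\le1.\tag{4.1}$$

We will show that $\log_2M_F$ drops by almost $t$ at every level, and that it can only lie in a set of bounded total length. Put

$$\tau=t-\log_2(6nK)>0.$$

**Lemma 4.1.** For $0\le F<K$ we have $M_{F+1}\le2^{-\tau}M_F$.

This is a non-asymptotic estimate of the same kind as those in Hermes (2019); see Appendix B for its proof. The next lemma uses the discrete structure of $\mathbf F$.

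**Lemma 4.2.** For real $x$ and a power of two $g$,

$$\|\operatorname{fl}(x)\|_g+\|x-\operatorname{fl}(x)\|_g\le3\|x\|_g.$$

If $\|x\|_g<\mathbf ug/2$, the factor $3$ can be replaced by $1+2\mathbf u$.

*Proof.* Every floating point number of magnitude at least $2^{t-1}g$ is a multiple of $g$. So if $|x|\ge2^{t-1}g$, the left side equals $\|x\|_g$.

Otherwise let $y$ be a multiple of $g$ nearest to $x$. Then $y\in\mathbf F$. Hence $|x-\operatorname{fl}(x)|\le\|x\|_g$ and $|\operatorname{fl}(x)-y|\le2\|x\|_g$, which gives the factor $3$.

Now suppose also that $\|x\|_g<\mathbf ug/2$. If $y=0$, the left side is at most

$$|\operatorname{fl}(x)|+|x-\operatorname{fl}(x)|\le(1+2\mathbf u)|x|=(1+2\mathbf u)\|x\|_g.$$

If $y\ne0$, then $|y|\ge g$. Floating point numbers of magnitude at least $g/2$ are multiples of $\mathbf ug$, so every other element of $\mathbf F$ is at distance at least $\mathbf ug$ from $y$. Hence $\operatorname{fl}(x)=y$ and the left side equals $\|x\|_g$. ∎

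To apply this, we describe the work at a node as a sequence of changes to a multiset, its *pool*. At $(n,j)$ the pool is $\{b_j\}$. At any other node it starts as the exact products

$$\widehat rx_F,\quad\rho x_F,\quad sy_F\qquad(0\le F<K).$$

Each `TwoProd` or `TwoSum` removes one or two entries, with sum $x$, and puts back $\operatorname{fl}(x)$ and $x-\operatorname{fl}(x)$. There are $\sum_{F<K}(5F+3)\le3K^2$ such steps. When they end, $c_0,\dots,c_{K-1}$ are all in the pool. Every term of $\ell_1,\dots,\ell_K$ is in the pool at some time. At the apex we append the $(K-1)^2$ `TwoSum` steps of `SumK`. So no node has more than $4K^2$ steps.

A *monomial* is a nonzero number of the form

$$z=b_is^i\,\widehat r^{\,\alpha}\rho^\beta,\qquad\alpha,\beta\ge0,\quad\alpha+\beta=n-i.$$

These are the terms of $p(s)$ when $1-s$ is expanded as $\widehat r+\rho$. Put

$$G=\min\big\{4^n/\mathbf u,\ 3^{n(4K^2+1)}\big\}.$$

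The first value is useful at moderate precision. The second does not depend on $t$, and it gives the sharp results.

**Lemma 4.3.** If $v\ne0$ ever occurs in the pool of $(k,j)$, then some monomial $z$ satisfies

$$\lambda(z)/4\le|v|\,B_{j,k}(s)\le2^{n+1}G\,|z|.$$

*Proof.* Define multisets by $Z_j^{(n)}=\{b_j\}$ and

$$Z_j^{(k)}=\widehat rZ_j^{(k+1)}\cup\rho Z_j^{(k+1)}\cup sZ_{j+1}^{(k+1)},$$

deleting zeros. Each has at most $3^n$ elements. Let $\Psi_j^{(k)}(g)$ be the sum of $|z|$ over the $z\in Z_j^{(k)}$ with $\lambda(z)<g$. Since $\lambda$ is multiplicative,

$$\Psi_j^{(k)}(g)=\sum_a|a|\,\Psi_a\big(g/\lambda(a)\big).\tag{4.2}$$

Here $a$ runs over the nonzero ones among the three multipliers $\widehat r,\rho,s$, and $\Psi_a$ belongs to the parent node that $a$ multiplies.

Write $\Psi=\Psi_j^{(k)}$ and $d=n-k$. Let $\Phi(g)$ be the sum of $\|\cdot\|_g$ over the pool of $(k,j)$ at any one time. We claim that, for every power of two $g$:

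- (i) $\Phi(g)\le3^{4K^2d}\,\Psi(g)$.
- (ii) If $(4/3)^d\Psi(g)<\mathbf ug/2$, then $\Phi(g)\le(4/3)^d\Psi(g)$.

Both are clear for $d=0$, and we use induction on $d$.

For (i), the induction hypothesis, (2.2) and (4.2) bound the initial value of $\Phi(g)$ by $3^{4K^2(d-1)}\Psi(g)$. By Lemma 4.2, each of the at most $4K^2$ steps multiplies $\Phi(g)$ by at most $3$.

For (ii), the hypothesis passes to the parents, because (4.2) gives

$$(4/3)^{d-1}\Psi_a\big(g/\lambda(a)\big)<\frac{\mathbf ug}{2|a|}\le\frac{\mathbf u}2\cdot\frac g{\lambda(a)}.$$

So the initial value of $\Phi(g)$ is at most $(4/3)^{d-1}\Psi(g)$. As long as $\Phi(g)<\mathbf ug/2$, a step multiplies it by at most $1+2\mathbf u$. By (4.1), $(1+2\mathbf u)^{4K^2}\le e^{1/4}<4/3$. Hence $\Phi(g)$ never exceeds $(4/3)^d\Psi(g)$, and the claim is proved.

Now choose $g$ with $2|v|\le g<4|v|$, so that $\|v\|_g=|v|>g/4$. By (i), $\Psi(g)\ge3^{-4K^2n}|v|$. The hypothesis of (ii) must fail, since it would give $|v|<\mathbf ug/2$. Hence also $\Psi(g)\ge(3/4)^n\mathbf u|v|$. The largest term $z'$ in $\Psi(g)$ therefore satisfies

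$$\lambda(z')\le g/2<2|v|,\qquad|v|\le G|z'|.$$

Finally, put $\omega=s^j\,\widehat r^{\,k-j}$. Then $z=\omega z'$ is a monomial, and $\lambda(z)\le\omega\lambda(z')$. Since $|(1-s)/\widehat r-1|\le\mathbf u$ and $n\mathbf u\le1/32$, we have $\omega/2\le B_{j,k}(s)\le2^{n+1}\omega$. The lemma follows. ∎

Put

$$H=5Kn(n+1)2^nG,\qquad h=\log_2(4H),$$

and call $[\lambda(z)/4,\ H|z|]$ the *window* of the monomial $z$. Consider a nonzero sum of at most $\frac52Kn(n+1)$ terms $|v|B_{j,k}(s)$, each $v$ taken from the pool of its node. Applying Lemma 4.3 to the largest term shows that the sum lies in a window. In particular, **each of $M_0,\dots,M_K$ is zero or lies in a window.**

It remains to measure the windows. To each class we attach a list of *weights*:

- for $\mathcal C_1$, the single weight $n+1$;
- for $\mathcal C_2$, the weight $n+1$, repeated $n+1$ times;
- for $\mathcal C_3$, each weight $w=1,\dots,n+1$, repeated $w$ times.

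In each case the list has $I$ entries and sum $W$, as in Table 1.1.

**Lemma 4.4.** For any input in one of the three classes, the windows can be covered by $I$ intervals, one for each weight $w$ in the list. The interval for $w$ has width at most $(w-1)t+\mu+h$.

The proof is in Appendix B.

### 4.2 Upper bound for the depth

**Theorem 4.1.** Assume (4.1). Suppose that the windows are covered by intervals of widths $\Lambda_1,\Lambda_2,\dots$, and let

$$N=\sum_i\big(1+\lfloor\Lambda_i/\tau\rfloor\big).$$

1. If $N\le K$, then $D(b,s)\le N$.
2. If $N\le K-2$, then $\mathtt{CompDeCasteljauK}(b,s,K)$ is a faithful rounding of $p(s)$, with error at most $(\mathbf u+4\gamma_K^2)|p(s)|$.

*Proof.* The intervals cannot hold $N+1$ positive numbers each of which is at most $2^{-\tau}$ times the one before. If $D>N$, then $M_0,\dots,M_N$ are such numbers, by Lemmas 4.1 and 4.3. This proves the first part.

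For the second part, (3.2) shows that the vector $v_1,\dots,v_K$ passed to `SumK` has sum $p=p(s)$. Each `VecSum` pass preserves this sum. Let

$$T_i=|v_1|+\dots+|v_{K-1}|\quad\text{after }i\text{ passes}.$$

Then $\sum_j|v_j|\le|p|+2T_i$, so (2.1) gives

$$T_{i+1}\le3\gamma_K\max(|p|,T_i),\qquad\text{where }3\gamma_K\le2^{-\tau}<1.\tag{4.3}$$

The $v_j$ are entries of the pool at the apex, so each nonzero $T_i$ lies in a window. By the same count as before, $T_0,\dots,T_N$ cannot all exceed $|p|$. Thus $T_i\le|p|$ for some $i\le K-2$, and (4.3) gives $T_{K-1}\le3\gamma_K|p|$.

In the final sum, the first $K-1$ entries are therefore added with error at most $3\gamma_K^2|p|$. The result is

$$\operatorname{fl}\big((1+\delta)p\big),\qquad|\delta|\le3\gamma_K^2\le\mathbf u/10,$$

which gives the error bound. For $p\ne0$, let $f^-\le p\le f^+$ be the neighbors of $p$ in $\mathbf F$, equal if $p\in\mathbf F$. Every other floating point number is at distance at least $\mathbf u|p|/2$ from $[f^-,f^+]$. So the result is $f^-$ or $f^+$. For $p=0$ the result is $0$. ∎

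**Theorem 4.2.** Take any of the three classes, with any $\mu\le t$, and suppose that

$$K\ge2W+(n+5)I+2,\qquad6nK\le2^{t/2}.$$

Then every input in the class has depth at most $K-2$. The result of `CompDeCasteljauK` is a faithful rounding of $p(s)$, with error at most $(\mathbf u+4\gamma_K^2)|p(s)|$.

*Proof.* The hypotheses imply (4.1), $t\ge6$, $\tau\ge t/2$ and $20Kn(n+1)\le2^t$. Using $G\le4^n/\mathbf u$, we get $h\le2t+3n$. With the cover from Lemma 4.4,

$$N\le I+\frac{tW+hI}\tau\le2W+\Big(5+\frac{6n}t\Big)I\le K-2.$$

Now apply Theorem 4.1. ∎

For $t=53$, the smallest permitted $K$ meets the second hypothesis in all three classes when $n\le50$.

### 4.3 Lower bound for the depth

By (3.2), the depth is at least the number of floating point numbers needed to write $p(s)$ as a sum. A long run of equal binary digits costs nothing in such a sum. The next lemma finds a significand whose powers avoid long runs at the relevant positions. Throughout, we assume

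$$0\le t-\mu\le\frac t{2n+2}.\tag{4.4}$$

**Lemma 4.5.** Fix $n$ and a finite list of integer triples $(C_a,\alpha_a,\beta_a)$ with $C_a\ne0$, $\alpha_a,\beta_a\ge0$ and $1\le d_a:=\alpha_a+\beta_a\le n+1$. For all large $t$ and all $\mu$ satisfying (4.4), there is an odd $m\in(0,2^\mu)$ with the following property. If the integers $e_a$ are pairwise far enough apart, in terms of $t$ and the list, then

$$\sum_a2^{e_a}\,C_a\,m^{\alpha_a}(2^\mu-m)^{\beta_a}$$

is not a sum of fewer than $\sum_ad_a$ floating point numbers.

The proof is in Appendix B.

**Theorem 4.3.** Fix $n\ge1$. For all large $t$ and all $\mu$ satisfying (4.4), each class contains an input for which $p(s)$ is not a sum of fewer than $W$ floating point numbers.

*Proof.* In each case we apply Lemma 4.5 to the terms displayed. The integer $E$ is chosen last and large.

For $\mathcal C_1$, take $s=m2^{-\mu}$, $b_n=m$, and all other coefficients zero. Then $p(s)=2^{-n\mu}m^{n+1}$, which has degree $n+1$ in $m$.

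For $\mathcal C_2$, take $s=m2^{-\mu}$ and $b_j=m2^{-jE}$. Then

$$p(s)=\sum_{j=0}^n2^{-jE-n\mu}\binom njm^{j+1}(2^\mu-m)^{n-j}.$$

The degrees add up to $(n+1)^2$.

For $\mathcal C_3$, take $s=m2^{-E}$ and $b_j=m2^{-(n+1)jE}$. Expanding in powers of $s$ gives

$$p(s)=\sum_{0\le j\le l\le n}2^{-((n+1)j+l)E}\,(-1)^{l-j}\binom nl\binom lj\,m^{l+1}.$$

The integers $(n+1)j+l$ are distinct, and the degrees add up to $\sum_{l=0}^n(l+1)^2=W$. ∎

The upper and lower bounds now meet.

**Theorem 4.4.** For every $n\ge1$ there is a $t_0(n)$ such that the following hold in each of the three classes.

1. Suppose $t_0(n)\le t-\mu\le t/(2n+2)$. Then the maximum depth is exactly $W$. So is the maximum, over the class, of the least number of floating point numbers with sum $p(s)$. The algorithm with $K=W+2$ is faithful on the whole class.
2. Suppose $\mu=t\ge t_0(n)$. Then the maximum depth lies between $W$ and $W+I$. The algorithm with $K=W+I+2$ is faithful on the whole class.

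*Proof.* The lower bounds follow from Theorem 4.3 and (3.2).

For the upper bounds, fix $K$ as stated, so that (4.1) holds for large $t$. The quantity $t-\tau$ depends only on $n$. By the second value in the definition of $G$, the quantity $h$ is also bounded in terms of $n$ alone. Choose $t_0(n)$ larger than this bound plus $(n+2)(t-\tau)$.

In the first case, the interval of weight $w$ in Lemma 4.4 has width at most

$$wt-(t-\mu)+h<w\tau.$$

It contributes at most $w$ to $N$, so $N\le W$. In the second case its width is at most $wt+h<(w+1)\tau$, so $N\le W+I$. Theorem 4.1 and (3.2) complete the proof. ∎

### 4.4 Lower bound for the sign

Theorem 4.3 does not by itself say anything about accuracy, because the deepest words of $p(s)$ may be negligible. To show that many levels are needed for the sign, we fill them with terms that cancel only at the apex.

**Theorem 4.5.** Fix $n\ge2$ and let $t$ be large. There are $s\in\mathbf u\mathbf Z\cap(0,1)$ and $b_0,\dots,b_{n-1}\in\mathbf F$ such that

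$$p(s)=b_ns^n\quad\text{for every }b_n,$$

and such that the numbers $c_{F,0}^{(0)}$ with $F<n\lfloor n/2\rfloor$ are the same for all sufficiently small $|b_n|$.

Consequently, for large $t$, the least $K$ that gives the correct sign throughout $\mathcal C_2(t)$ satisfies

$$n\lfloor n/2\rfloor<K\le(n+1)(n+2)+2.$$

*Proof.* Put $L=n\lfloor n/2\rfloor$ and $\mu=\lceil t-t/(2n+2)\rceil$. Take $m$ from Lemma 4.5 for the terms of (4.5) below, and set $s=m2^{-\mu}$ and $R=2^\mu-m$. For $0\le i<\lfloor n/2\rfloor$ and a large integer $E$, let

$$b_{2i}=(n-2i)\,m\,2^{-iE},\qquad b_{2i+1}=-(2i+1)\,R\,2^{-iE}.$$

If $n$ is odd, let $b_{n-1}=0$. For large $t$ these numbers are in $\mathbf F$. We have $m(1-s)=Rs$ and $(n-j)\binom nj=(j+1)\binom n{j+1}$. So each pair contributes zero to $p(s)$, and $p(s)=b_ns^n$.

*The first $L$ levels at node $(1,0)$ are nonzero.* This node is the apex of the triangle for the coefficients $b_0,\dots,b_{n-1}$. The same identities give its exact value:

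$$\sum_{j<n}b_jB_{j,n-1}(s)=\sum_i2^{-iE-(n-1)\mu}\binom{n-1}{2i}m^{2i+1}R^{\,n-1-2i}.\tag{4.5}$$

Each term has degree $n$. By Lemma 4.5, this value is not a sum of fewer than $L$ floating point numbers.

Now apply Theorem 4.1 to this smaller triangle, with $K=L$. Here $\rho=0$. The monomials of pair $i$ are multiples of $2^{-iE-(n-1)\mu}$ and have magnitude at most $n2^{\mu-iE}$. Their windows fit in one interval of width $n\mu+\log_2n+h$. This is less than $n\tau$ for large $t$, because $h$ and $t-\tau$ are bounded while $t-\mu\to\infty$.

So the smaller triangle has depth at most $L$, and (4.5) equals $\sum_{F<L}c_{F,0}^{(1)}$. No shorter sum exists, so none of these $L$ numbers is zero.

*The apex loses $b_n$.* Keep everything else fixed and let $b_n=\varepsilon\to0$ in $\mathbf F$. Call a computed number *steady* if it equals a nonzero constant for all small $|\varepsilon|$, including $\varepsilon=0$. Call it *vanishing* if it is $O(\varepsilon)$, and so is zero at $\varepsilon=0$.

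By induction, every number in the first $L$ levels is of one of these two kinds. Indeed:

- an operation on steady numbers has constant outputs;
- a sum of vanishing numbers, or a product of one with $\widehat r$, $\rho$ or $s$, has vanishing outputs;
- `TwoSum` of a steady $a$ and a vanishing $v$ returns $[a,v]$ for small $|\varepsilon|$.

For $F<L$, the last addition in $c_{F,0}^{(0)}$ has the operand $\widehat r\otimes c_{F,0}^{(1)}$. This operand is nonzero and independent of $b_n$, so it is steady. Whichever kind the other operand is, the rounded sum is constant for small $|\varepsilon|$.

Thus any $K\le L$ returns the same result for $b_n=\varepsilon$ and $b_n=-\varepsilon$, although $p(s)$ changes sign. The upper bound on $K$ is the second part of Theorem 4.4. ∎

Replacing `SumK` by a better final summation would not help, since the information is already missing from its input.

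## 5. Worked examples

The examples use $t=53$. They are exact hand calculations, not machine experiments.

**A lost sign.** The mechanism of Theorem 4.5 already appears for $n=2$. Let $\delta=2^{-30}$, $s=\frac12+\delta$ and $b=(2s,\ s-1,\ \varepsilon)$, where $\varepsilon=\pm2^{-e}$ and $e\ge120$. Then $p(s)=s^2\varepsilon$.

| $k$ | $j$ | $c_0$ | $c_1$ | $c_2$ | $c_3$ |
|---|---|---|---|---|---|
| 1 | 0 | $\frac14$ | $-\delta^2$ | $0$ | $0$ |
| 1 | 1 | $-\frac14+\delta$ | $-\delta^2$ | $s\varepsilon$ | $0$ |
| 0 | 0 | $0$ | $0$ | $(\frac14+\delta)\varepsilon$ | $\delta^2\varepsilon$ |

**Table 5.1.** The cascade for $b=(2s,s-1,\varepsilon)$.

The first two levels are occupied by terms that cancel at the apex, so $K=2$ returns $0$. With $K=3$ the result is $\operatorname{fl}(p(s))$, and the depth is $4$. Neither fact depends on $e$, although the condition number is of order $2^e$.

**A triple root.** Hermes (2019) shows that $K=2$ returns $0$ for $p(s)=(2s-1)^3(s-1)$ at $s=\frac12+1001\mathbf u$. The coefficients are $(1,-\frac34,\frac12,-\frac14,0)$. For any floating point $s\in[\frac12,1)$, the monomials are multiples of $\mathbf u^4/4$. So a nonzero $M_F$ is at least $\mathbf u^4/16$. With $K=5$, Lemma 4.1 gives $M_5\le(120\mathbf u)^5<\mathbf u^4/16$. Five levels are therefore exact at every such point.

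**All cubics.** Theorem 4.1 can give a smaller $K$ than Theorem 4.2. For $\mathcal C_2(53)$ with $n=3$ and $K=30$, we have $\tau>43.9$ and $h<74.9$. Each of the four intervals has width less than $287<7\tau$, so $N\le28$. Barring underflow and overflow, thirty levels faithfully evaluate every cubic at every floating point $s\in[\frac12,1)$.

## 6. Future Work

The number of levels needed for a correct sign is not settled on $\mathcal C_3(t)$. At large precision we place it only between about $n^2/2$ and $n^3/3$. The proof of Lemma 4.4 gives $O(n^2)$ whenever $s\ge\mathbf u$, so the open case is $s<\mathbf u$. On $\mathcal C_2(t)$ the order is $n^2$, but we have not determined the leading constant, which lies between $1/2$ and $1$.

Theorems 4.3–4.5 are asymptotic in the precision, and our thresholds for $t$ are far beyond the standard formats. Smaller thresholds would be useful, as would the exact worst-case depth for $\mu=t$. Also, IEEE-754 double precision spans only about forty words between its largest and smallest numbers. In that format our upper bounds are informative only for low degree. An analysis that allows underflow would be of practical interest.

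## 7. Acknowledgements

The cascade, the local errors $\ell_F$ and their Bernstein-weighted sums are due to Hermes (2019), who built on Jiang et al. (2010). The recurrence (4.3) follows the analysis of `SumK` by Ogita et al. (2005).

## Appendix A. Algorithms

**Algorithm A.1.** $[S,e]=\mathtt{Accumulate}(a_1,\dots,a_L)$. Each $a_i$ is a floating point number or a product of two.

1. Start with an empty list $e$.
2. For $i=1,\dots,L$:
   - If $a_i$ is a product, compute $[P,\pi]$ with `TwoProd` and append $\pi$ to $e$. Otherwise set $P=a_i$.
   - If $i=1$, set $S=P$. Otherwise compute $[S,\sigma]=\mathtt{TwoSum}(S,P)$ and append $\sigma$ to $e$.

**Algorithm A.2** (Ogita et al., 2005). $\mathtt{SumK}([v_1,\dots,v_K],K)$.

1. Repeat the following `VecSum` pass $K-1$ times: for $j=2,\dots,K$, set $[v_j,v_{j-1}]=\mathtt{TwoSum}(v_j,v_{j-1})$.
2. Return $v_1\oplus\dots\oplus v_K$, added from left to right.

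## Appendix B. Proof Details

*Proof of Lemma 4.1.* Fix $F<K$ and put $\epsilon=(1+\mathbf u)^{5K}-1$. At a given node, let

$$A=\widetilde\ell_F+(1-s)|x_F|+s|y_F|.$$

Since $\widehat r\le(1+\mathbf u)(1-s)$, the arguments of `Accumulate` at level $F$ have total magnitude at most $(1+\mathbf u)A$. Each passes through at most $\max(2,5F)\le5K-1$ roundings. By (2.1), $|c_F|\le(1+\epsilon)A$, and the round-offs have total magnitude at most $(\epsilon-\mathbf u)A$. Adding $|\rho x_F|\le\mathbf uA$ gives

$$\widetilde\ell_{F+1}\le\epsilon A.$$

Let $A_k$, $C_k$ and $L_k$ be the sums of $A$, $|c_F|$ and $\widetilde\ell_F$ over row $k$, weighted by $B_{j,k}(s)$. By (2.3),

$$A_k=L_k+C_{k+1},\qquad C_k\le(1+\epsilon)A_k.$$

Also $C_n+\sum_{k<n}L_k=M_F$, both for $F=0$ and for $F\ge1$. Descending induction on $k$ gives

$$A_k\le(1+\epsilon)^{n-1-k}\Big(C_n+\sum_{k\le i<n}L_i\Big)\le(1+\epsilon)^{n-1-k}M_F.$$

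Therefore

$$M_{F+1}\le\epsilon\sum_{k<n}A_k\le\big((1+\epsilon)^n-1\big)M_F\le\gamma_{5nK}M_F.$$

By (4.1), $5nK\mathbf u<1/6$. Hence $\gamma_{5nK}\le6nK\mathbf u=2^{-\tau}$. ∎

*Proof of Lemma 4.4.* The window of a monomial with at most $q$ bits has width at most $q+h$.

In $\mathcal C_1$ and $\mathcal C_2$ we have $1-s\in\mathbf F$, so $\rho=0$. The monomials are the nonzero numbers $b_is^i(1-s)^{n-i}$. There are at most $n+1$ of them, each with at most $(n+1)\mu\le nt+\mu$ bits. This settles $\mathcal C_2$. In $\mathcal C_1$, all their windows lie in the single interval $[2^{-n\mu}/4,\ 2^\mu H]$, which has width $(n+1)\mu+h$.

In $\mathcal C_3$, suppose first that $\widehat r=1$. Then $\rho=-s$, and the monomials are $\pm b_is^l$ with $0\le i\le l\le n$. The window of $b_is^l$ has width at most $lt+\mu+h$, which is the bound for weight $l+1$. Exactly $l+1$ indices $i$ go with each $l$.

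Suppose next that $\widehat r<1$. Then $s\ge\mathbf u/2$, so $\lambda(s)\ge2^{-\mu-t-1}$. The number $1-s$ is a multiple of $\lambda(s)$. By Lemma 4.2, so are $\widehat r$ and $\rho$. Thus every monomial $z$ built from $b_i$ satisfies

$$\lambda(z)\ge\lambda(b_i)\lambda(s)^n,\qquad|z|\le|b_i|s^i.$$

All the windows belonging to $b_i$ therefore lie in one interval, of width at most

$$(n+1)\mu+(n-i)(t+1)+h.$$

Since $\sum_{l=i}^nl\ge i+(n-i)$, $t\ge\mu$ and $h\ge1$, this is at most $\sum_{l=i}^n(lt+\mu+h)$. We can therefore cover the interval by consecutive pieces of weights $i+1,\dots,n+1$. These are the same weights that $b_i$ used in the first case. ∎

*Proof of Lemma 4.5.* By moving powers of two into the $e_a$, we may assume that every $C_a$ is odd. Write

$$Y_a=C_am^{\alpha_a}(2^\mu-m)^{\beta_a},\qquad V=\sum_ad_a,\qquad\eta=\frac1{4V}.$$

Fix an integer $\Delta$ with $2^\Delta\ge8V^2$, and put $g_i=2^{1+i(t+\Delta)}$. We first find an odd $m$ such that

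$$\|Y_a\|_{g_i}\ge\eta g_i\qquad\text{for all }a\text{ and all }0\le i<d_a.\tag{B.1}$$

For $i=0$ this always holds, since $Y_a$ is odd and $g_0=2$.

Let $1\le i<d=d_a$, and write $m=2x-1$ with $1\le x\le X=2^{\mu-1}$. For a fixed integer $k\ge1$, the quantity $kY_a/g_i$ is a polynomial of degree $d$ in $x$. Its leading coefficient is $\pm kC_a2^d/g_i$. The reduced denominator $q$ of this coefficient is within a constant factor of $2^{it}$, and the constant does not depend on $t$ or $\mu$.

By (4.4), $d(t-\mu)\le t/2$. Hence

$$q^{-1}+X^{-1}+qX^{-d}=O\big(2^{-t}+2^{-\mu}+2^{(d-1)t-d\mu}\big)=O(2^{-t/2}).$$

Theorem 2.2 with $\epsilon<2^{-d}$ now gives

$$\frac1X\sum_{x=1}^Xe^{2\pi\sqrt{-1}\,kY_a/g_i}\longrightarrow0\qquad(t\to\infty),$$

uniformly in $\mu$. By Theorem 2.3, the proportion of odd $m$ that violate (B.1) for this pair $(a,i)$ tends to $2\eta$. There are fewer than $V$ such pairs, and $2\eta V=1/2$. So for large $t$ some $m$ satisfies all of (B.1).

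Let $y=\sum_a2^{e_a}Y_a$, and consider the $V$ scales $g=2^{e_a}g_i$ with $0\le i<d_a$. If the $e_a$ are far enough apart, then:

- any two scales differ by a factor of at least $2^{t+\Delta}$;
- at a scale $g$ belonging to $a$, the terms of $y$ with exponent above $e_a$ are multiples of $g$;
- the terms with exponent below $e_a$ have total magnitude at most $\eta g/2$.

With (B.1), this gives $\|y\|_g\ge\eta g/2$ at each of the $V$ scales.

Suppose that $y$ is a sum of fewer than $V$ floating point numbers. By (2.2), at each scale $g$ one of them, say $f$, has

$$\|f\|_g\ge\frac{\eta g}{2V}\ge2^{-\Delta}g.$$

It follows that

$$\lambda(f)<g\le2^\Delta|f|<2^{t+\Delta}\lambda(f).$$

A given $f$ can satisfy this at only one of the scales. So at least $V$ numbers are needed, a contradiction. ∎
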